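\documentclass[11pt,reqno]{amsart}
\usepackage{natbib,amsmath,amssymb,amsthm,geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}

\begin{document}

\title[Response types in Roy models]{Response types and the identified set of an extended Roy model with imperfect foresight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We characterize the utility functions that rationalize sector choices in the extended Roy model of Henry, M\'eango and Mourifi\'e, where agents know their own choice but not their future income, and maximal expected utility is stochastically monotone in an instrument. Their condition, monotonicity of mean realized utility, is necessary but not sufficient. The exact condition is that the population can be divided into response types within each of which mean realized utility is monotone and respects a support constraint. We express it with explicit moment inequalities, for any finite number of sectors. Sufficiency requires regularity conditions, which hold if the instrument is scalar, discrete or absolutely continuous, and either incomes are bounded below or utilities are unbounded below. No fixed number of instrument values at a time suffices to test the model. With two sectors, a finitely valued instrument and non negative atomless incomes, we obtain sharp bounds on average non pecuniary costs, in closed form when the instrument is binary.
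\end{abstract}

\maketitle

{\scriptsize \textbf{Keywords}: Roy model, imperfect foresight, partial identification, stochastic monotonicity, response types, sharp bounds.}

\section*{Introduction}

Students choose a major years before they learn what it pays. A gap between earnings and choices, such as the low enrollment of women in Science, Technology, Engineering and Mathematics (STEM), may therefore reflect limited information as well as non pecuniary costs. \cite{HMM}, hereafter HMM, propose to bound these costs without specifying what students know. In their application, the lower bounds are informative under perfect foresight and uninformative otherwise. It is thus important to know whether their imperfect foresight bounds use all the restrictions of the model.

In that model, the analyst observes income~$Y$, the chosen sector~$D$, and an instrument~$Z$, such as exposure to role models. Agents maximize the expectation of a utility~$u(Y_d,d,Z)$ given an information set that contains~$D$ and~$Z$. The maximal expected utility is stochastically monotone in~$Z$. Theorem~1 of HMM states that~$u$ rationalizes the data if and only if~$\E[u(Y,D,Z)\vert Z=z]$ is non decreasing in~$z$ and satisfies a support constraint.\footnote{We refer throughout to the version of July 14, 2023.}

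We show that this condition describes only an outer set, and we find the identified set. The reason for the difference is that choices reveal information. If one sector yields much higher utility on average than the other, those who chose it must have expected high utility. Stochastic monotonicity then requires an equally large group with equally good prospects at every higher value of the instrument, and the data may contain no such group.

Our main result, Theorem~\ref{thm:main}, collects all the restrictions of the model. A response type is a list of sectors, one for each instrument value under consideration. A utility function rationalizes the data if and only if, on every finite set of instrument values (outside a null set), the population can be divided into response types so that mean realized utility is monotone, and respects the support constraint, \emph{within each type}. This is equivalent to an explicit family of moment inequalities, which includes those of HMM. The theorem allows any finite number of sectors and vector instruments. Necessity holds for every data generating process. Sufficiency uses two regularity conditions. The first is that incomes are bounded below or utilities unbounded below. The second holds for all scalar, discrete or absolutely continuous instruments.

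We then examine the form of these restrictions. For a pair of instrument values they reduce to comparisons of trimmed means (Theorem~\ref{thm:pair}). With two sectors there are thirteen comparisons, and they involve one unknown scalar. In contrast with the perfect foresight case, pairs are not enough: for each~$K\geq3$, the model can be rejected on~$K$ instrument values while it holds on any~$K-1$ of them. With finitely supported data, the model can nonetheless be checked exactly by a linear program of polynomial size.

Finally, we tighten the bounds on the cost of STEM. For finitely valued instruments and non negative incomes that are atomless in STEM, we derive the identified set of average costs, with closed form endpoints for a binary instrument. For quasi-linear utility, an increase in the STEM share yields a finite upper bound on the cost even when incomes have unbounded support. In a Gaussian example where the HMM bounds are~$0$ and~$+\infty$ at both instrument values, the sharp lower bound at the first value is about~$0.20$ and the sharp upper bound at the second is about~$4.89$.

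\subsection*{Related Literature}

The closest work is HMM, from which we take the model and the observation that expected realized utility equals the maximum of expected potential utilities. Their characterization under perfect foresight is not affected by our results. The instrumental restriction originates with \cite{MP} and \cite{MHM}. \cite{BHLMR} combine Roy selection and stochastic monotonicity in centralized admissions with many programs, under perfect foresight in their baseline specification. Point identification of extended Roy models under other restrictions is studied by \cite{BKT}, \cite{DM} and \cite{LP}.

Identification with unspecified information is studied for discrete choice by \cite{GS}, following \cite{BM}. \cite{DGM} use the theorem of \cite{Strassen} to test whether observed beliefs are conditional means of observed outcomes. Here beliefs are unobserved, and they must incorporate an observed signal, namely the choice. In a persuasion setting, \cite{Sorokin} shows that such a requirement is generally not captured by upper and lower bounds in the convex order. He considers one population, whereas we need to order the beliefs of many.

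Several of our tools are borrowed. Response types are those of \cite{IA} and \cite{BP}, although here they are constructed in the proof and are not primitives of the model. Trimmed means bound the mean of a latent group in \cite{HoM} and \cite{Lee}, and \cite{HuM} apply them to response types to test instrument validity. We pass to moment inequalities with support functions, as in \cite{BMM}. The closed forms rest on the separation theorem of \cite{Frank}.

\subsection*{Outline}
Section~\ref{sec:model} contains the model and the main theorem. Section~\ref{sec:finite} treats instruments with finitely many values, and Section~\ref{sec:cost} derives the bounds on costs. Section~\ref{sec:disc} is a short discussion. All proofs are in the appendix.

\section{Extended Roy model with imperfect foresight}
\label{sec:model}

Sectors form a finite set~$\mathcal D$. When~$\mathcal D=\{0,1\}$, we call Sector~1 STEM, and Assumptions~\ref{ass:PO}--\ref{ass:SM} below are Assumptions~1--3 of HMM. Incomes take values in a closed set~$\mathcal Y\subseteq\R$ with infimum~$\underline b\geq-\infty$. The instrument takes values in a Borel set~$\mathcal Z\subseteq\R^{d_z}$, ordered componentwise. If~$\mathcal Z$ is finite, each of its points has positive probability. The distribution of~$(Y,D,Z)$ is denoted~$\pi$, and~$\pi_z$ is a fixed version of the distribution of~$(Y,D)$ given~$Z=z$.

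A utility function is a Borel function~$u$ on~$\mathcal Y\times\mathcal D\times\mathcal Z$, continuous and increasing in its first argument, such that realized utility~$U:=u(Y,D,Z)$ is integrable. We discard the null set of values of~$z$ at which~$U$ is not integrable under~$\pi_z$.

\begin{assumption}[Potential outcomes]\label{ass:PO}
There are~$\mathcal Y$-valued random variables~$(Y_d)_{d\in\mathcal D}$ such that~$Y=Y_D$.
\end{assumption}

\begin{assumption}[Selection]\label{ass:sel}
Both~$D$ and~$Z$ are measurable with respect to the agent's information~$\mathcal I$. The expected utilities~$V_d:=\E[u(Y_d,d,Z)\vert\mathcal I]$ are well defined, and~$V_D=\max_dV_d$.
\end{assumption}

\subsection{Stochastically monotone instruments}

The instrument may affect incomes, utilities and information. Only the direction of its overall effect is restricted.

\begin{assumption}[Stochastic monotonicity]\label{ass:SM}
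The variable~$\max_dV_d$ is stochastically monotone with respect to~$Z$, as defined in Appendix~\ref{app:aux}.
\end{assumption}

\begin{definition}[Identified set]
A utility function~$u$ belongs to~$\mathcal U(\pi)$ if, on some probability space, there are a vector~$(Y,D,Z)$ with distribution~$\pi$, potential outcomes and a $\sigma$-algebra~$\mathcal I$ that satisfy Assumptions~\ref{ass:PO}--\ref{ass:SM}.
\end{definition}

An optimizing agent expects at least the utility of the worst income in any sector. We denote this floor by
\[
\ell(z):=\max_{d\in\mathcal D}\;\inf_{y\in\mathcal Y}u(y,d,z).
\]
Constraints that involve~$\ell(z)$ are void when~$\ell(z)=-\infty$. The following conditions serve only to prove sharpness.

\begin{assumption}[Regularity]\label{ass:reg}
(a) Either~$\underline b>-\infty$, or~$\ell(z)=-\infty$ for all~$z$. (b) Every upper set of~$\R^{d_z}$ is measurable for the completion of the distribution of~$Z$.
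\end{assumption}

Part~(a) holds for quasi-linear utility. Part~(b) holds if~$Z$ is scalar, is countably valued, or has a density (see Appendix~\ref{app:aux}).

Since~$D$ is $\mathcal I$-measurable, $V:=\max_dV_d$ is equal to~$\E[U\vert\mathcal I]$. Hence~$V$ is an unbiased forecast of~$U$, and it remains so conditionally on the choice. The model can be restated in terms of this forecast.

\begin{lemma}[Reduction to forecasts]\label{lem:red}
If~$u\in\mathcal U(\pi)$, there is a random variable~$V$, defined jointly with~$(Y,D,Z)\sim\pi$, such that
\begin{equation}\label{eq:V}
\E[U\vert V,D,Z]=V,\qquad V\geq\ell(Z),\qquad V\text{ is stochastically monotone in }Z.
\end{equation}
The converse holds under Assumption~\ref{ass:reg}(a).
\end{lemma}

It follows that~$\E[U\vert Z=z]$ is non decreasing and at least~$\ell(z)$, which gives the necessity part of Theorem~1 of HMM. The sufficiency part fails.

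\begin{example}\label{ex:normal}
Let~$\mathcal Y=\R$ and~$\mathcal D=\mathcal Z=\{0,1\}$. The STEM share is~$1/2$ at~$Z=0$ and~$3/4$ at~$Z=1$. At~$Z=0$, income is~$N(-2,1)$ in Sector~0 and~$N(2,1)$ in Sector~1. At~$Z=1$, it is~$N(1,1)$ in both. Take~$u(y,d,z)=y$. Mean utility rises from~$0$ to~$1$, so the conditions of HMM hold. Let~$\varphi$ be the standard normal density. If~$V$ satisfied~(\ref{eq:V}), two applications of Jensen's inequality would give
\[
\tfrac12\;\leq\;\E[(V-1)_+\vert Z=0]\;\leq\;\E[(V-1)_+\vert Z=1]\;\leq\;\E[(Y-1)_+\vert Z=1]\;=\;\varphi(0).
\]
Since~$\varphi(0)<0.4$, we conclude that~$u\notin\mathcal U(\pi)$.
\end{example}

The sufficiency argument of HMM equates the potential utilities and deduces Assumption~\ref{ass:SM} from monotonicity of the mean. This deduction is valid for~$\mathcal I=\sigma(Z)$, but that information set does not in general contain the choice.\footnote{The June 2020 version of HMM does not require~$D$ to be $\mathcal I$-measurable, so that~$\mathcal I=\sigma(Z)$ is allowed there. All agents are then indifferent, and their tie-breaking predicts incomes that they do not foresee. If ties have probability zero, $D$ is almost surely a function of the~$V_d$, and the requirement is automatic.}

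\subsection{Characterization of the identified set}

We first introduce the features of the data that enter the characterization. Let~$p_d(z):=\PP(D=d\vert Z=z)$ and~$\mu_{d,z}(B):=\PP(U\in B,D=d\vert Z=z)$. For~$0<t<p_d(z)$, let~$Q_{d,z}(t):=\inf\{v:\mu_{d,z}((-\infty,v])\geq t\}$. For~$0\leq a\leq p_d(z)$, define
\[
L_{d,z}(a):=\int_0^aQ_{d,z}(t)\,dt,\qquad H_{d,z}(a):=\int_{p_d(z)-a}^{p_d(z)}Q_{d,z}(t)\,dt.
\]
These are the lowest and the highest total utility of a group of mass~$a$ in Sector~$d$. Both functions are continuous, $L_{d,z}$ is convex and~$H_{d,z}$ is concave. They are related to the total utility in the sector by
\begin{equation}\label{eq:LH}
L_{d,z}(a)+H_{d,z}(p_d(z)-a)=M_{d,z}:=\E[U1\{D=d\}\vert Z=z].
\end{equation}

Fix a finite set~$F\subseteq\mathcal Z$. A \emph{response type} is a map~$s:F\to\mathcal D$. Let~$S$ be the set of types, and~$S_{d,z}:=\{s\in S:s(z)=d\}$. To see how types arise, match agents across instrument values according to the rank of their forecast. Each match has a type, given by the choices of its members. Forecasts are non decreasing within a match, and forecast errors average to zero within a type. Hence mean realized utility is non decreasing within each type.

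In the following definition, $\lambda_s$ stands for the mass of type~$s$ and~$x_s(z)$ for its total utility at~$z$. For~$A\subseteq S$, we write~$\lambda(A):=\sum_{s\in A}\lambda_s$ and~$x(A,z):=\sum_{s\in A}x_s(z)$.

\begin{definition}[Type monotonicity]\label{def:TM}
The utility function~$u$ is \emph{type monotone on~$F$} if there are numbers~$\lambda_s\geq0$ and~$x_s(z)$ such that, for all~$d\in\mathcal D$ and~$z\in F$:
\begin{enumerate}
\item[(T1)] $\lambda(S_{d,z})=p_d(z)$ and~$x(S_{d,z},z)=M_{d,z}$;
\item[(T2)] $x(A,z)\leq H_{d,z}(\lambda(A))$ for all~$A\subseteq S_{d,z}$;
\item[(T3)] for each~$s\in S$, $x_s$ is non decreasing on~$F$ and~$x_s(z)\geq\lambda_s\ell(z)$.
\end{enumerate}
\end{definition}

This is a convex system in finitely many unknowns, even when incomes are continuous. The unknowns can also be eliminated. Call a pair~$(\alpha,\beta)\in\R^F\times\R^F$ \emph{admissible} if
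\[
\sum_{z\in F}\big(\alpha(z)+\beta(z)v(z)\big)\geq0\quad\text{for every non decreasing }v:F\to\R\text{ with }v\geq\ell.
\]
When~$\ell=-\infty$, this says that~$\alpha$ has a non negative sum, and that~$\beta$ sums to zero on~$F$ and has a non negative sum on each upper subset of~$F$.

\begin{theorem}[Characterization]\label{thm:main}
Consider the following statements about a utility function~$u$.
\begin{enumerate}
\item[(i)] $u\in\mathcal U(\pi)$.
\item[(ii)] There is a Borel set~$\mathcal Z_0$ with~$\PP(Z\in\mathcal Z_0)=1$ such that~$u$ is type monotone on every finite~$F\subseteq\mathcal Z_0$.
\item[(iii)] There is a Borel set~$\mathcal Z_0$ with~$\PP(Z\in\mathcal Z_0)=1$ such that, for every finite~$F\subseteq\mathcal Z_0$ and every family~$(\alpha_s,\beta_s)_{s\in S}$ of admissible pairs,
\begin{equation}\label{eq:MI}
\sum_{z\in F}\E\Big[\max_{s:\,s(z)=D}\big\{\alpha_s(z)+\beta_s(z)\,u(Y,D,Z)\big\}\,\Big\vert\,Z=z\Big]\geq0.
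\end{equation}
\end{enumerate}
For any~$\pi$, (i) implies~(ii), and~(ii) is equivalent to~(iii). Under Assumption~\ref{ass:reg}, all three are equivalent. If~$\mathcal Z$ is finite, it suffices to check~$F=\mathcal Z$.
\end{theorem}

If all types are assigned the same pair, the maximum in~(\ref{eq:MI}) disappears. The choice~$\alpha=0$ and~$\beta=1_{\{z'\}}-1_{\{z\}}$, with~$z\leq z'$, then gives the monotonicity condition of HMM. The choice~$\alpha=-\ell(z)1_{\{z\}}$ and~$\beta=1_{\{z\}}$ implies their support constraint. The new restrictions come from pairs that differ across types.

These restrictions depend on the dispersion of utility within sectors. The next result shows that this is unavoidable: no condition on choice probabilities and sector means alone can characterize the identified set.

\begin{proposition}[Role of dispersion]\label{prop:disp}
Let~$\mathcal Z$ be finite, $\mathcal Y=\R$, $u(y,d,z)=y$, and~$p_d(z)>0$ for all~$(d,z)$. For~$\sigma\geq0$, let~$\pi^\sigma$ be the distribution of the data when~$Y=m_D(Z)+\sigma\varepsilon$, where~$\varepsilon$ has mean zero and is non degenerate given each value of~$(D,Z)$. Suppose that~$\E[m_D(Z)\vert Z=z]$ is non decreasing, but that~$m_D(Z)$ is not stochastically monotone in~$Z$. Then there is~$\sigma^*\in(0,\infty)$ such that~$u\in\mathcal U(\pi^\sigma)$ if and only if~$\sigma\geq\sigma^*$.
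\end{proposition}

\section{Instruments with finitely many values}
\label{sec:finite}

\subsection{Closed form for a pair of values}

Let~$F=\{z,z'\}$ consist of two distinct values with~$z\leq z'$. A type is a pair~$de$ of sectors, with~$d$ chosen at~$z$ and~$e$ at~$z'$. For~$w\in F$, we absorb the floor into the trimmed totals by setting
\[
L^*_{d,w}(a):=\max\{L_{d,w}(a),a\,\ell(w)\},\qquad H^*_{d,w}(a):=M_{d,w}-L^*_{d,w}(p_d(w)-a),
\]
with~$L^*=L$ and~$H^*=H$ when~$\ell(w)=-\infty$. The lowest total utility of a set~$A$ of types at~$z$ and its highest total utility at~$z'$ are then
\[
g_\lambda(A):=\sum_{d\in\mathcal D}L^*_{d,z}\big(\lambda(A\cap S_{d,z})\big),\qquad f_\lambda(A):=\sum_{e\in\mathcal D}H^*_{e,z'}\big(\lambda(A\cap S_{e,z'})\big).
\]
Clearly the first cannot exceed the second. Different sets~$A$ call for different allocations of utility to types, but the separate comparisons turn out to be sufficient.

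\begin{theorem}[Pairs of instrument values]\label{thm:pair}
The utility function~$u$ is type monotone on~$\{z,z'\}$ if and only if~$M_{d,w}\geq p_d(w)\ell(w)$ for all~$d$ and~$w\in\{z,z'\}$, and there is a probability distribution~$\lambda$ on~$\mathcal D^2$, with marginals~$(p_d(z))_d$ and~$(p_e(z'))_e$, such that
\begin{equation}\label{eq:gf}
g_\lambda(A)\leq f_\lambda(A)\quad\text{for all }A\subseteq\mathcal D^2.
\end{equation}
If~$\mathcal Z=\{z,z'\}$ and Assumption~\ref{ass:reg}(a) holds, this is equivalent to~$u\in\mathcal U(\pi)$.
\end{theorem}

With two sectors, $\lambda$ is determined by the mass~$a:=\lambda_{01}$ that moves into STEM:
\begin{equation}\label{eq:a}
\lambda_{00}=p_0(z)-a,\qquad\lambda_{11}=p_1(z')-a,\qquad\lambda_{10}=p_1(z)-p_1(z')+a.
\end{equation}
Here~$a$ ranges over the interval~$I$ on which all four masses are non negative. Let~$\Delta:=\E[U\vert Z=z']-\E[U\vert Z=z]$. When~$\ell=-\infty$, (\ref{eq:gf}) consists of the HMM inequality~$\Delta\geq0$ and the following twelve, where~$d,e\in\{0,1\}$:
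\begin{align*}
L_{d,z}(\lambda_{de})&\leq H_{e,z'}(\lambda_{de}), &
M_{d,z}&\leq H_{0,z'}(\lambda_{d0})+H_{1,z'}(\lambda_{d1}),\\
L_{e,z'}(\lambda_{de})&\leq H_{d,z}(\lambda_{de})+\Delta, &
M_{e,z'}&\geq L_{0,z}(\lambda_{0e})+L_{1,z}(\lambda_{1e}).
\end{align*}
Those on the left come from single types and their complements, and those on the right from the sets~$S_{d,z}$ and~$S_{e,z'}$. The sets~$\{00,11\}$ and~$\{01,10\}$ give sums of single type inequalities. Each inequality confines~$a$ to an interval, so the test is whether these intervals have a common point.

\subsection{More than two values}

Under perfect foresight, the testable implications in Theorem~2 of HMM compare instrument values two at a time. Under imperfect foresight, no fixed number is enough, even with two sectors and a scalar instrument.

\begin{proposition}[No test of bounded order]\label{prop:order}
Let~$\mathcal D=\{0,1\}$, $\mathcal Y=\R$ and~$u(y,d,z)=y$. For each~$K\geq3$, there is a distribution~$\pi$ with~$\mathcal Z=\{1,\ldots,K\}$ such that~$u\notin\mathcal U(\pi)$, whereas~$u\in\mathcal U(\pi(\cdot\,\vert Z\neq k))$ for every~$k\in\mathcal Z$.
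\end{proposition}

All instrument values must therefore be considered together, and the number of types is exponential in~$\vert\mathcal Z\vert$. For finitely supported data, such as an empirical distribution, this cost can be avoided. Forecasts can be restricted to a known grid without any approximation error.

\begin{proposition}[Linear program]\label{prop:LP}
Let Assumption~\ref{ass:reg}(a) hold, and let~$Z$ and~$U$ take finitely many values. Let~$v_1<\cdots<v_N$ list the values of~$U$ and the finite values of~$\ell$. Then~$u\in\mathcal U(\pi)$ if and only if there are~$n_{d,z,j}\geq0$, equal to zero when~$v_j<\ell(z)$, such that for all~$d,z$ and~$i$,
\begin{gather*}
\sum_jn_{d,z,j}=p_d(z),\qquad\sum_jn_{d,z,j}v_j=M_{d,z},\\
\sum_jn_{d,z,j}(v_j-v_i)_+\leq\E[(U-v_i)_+1\{D=d\}\vert Z=z],
\end{gather*}
and~$\sum_d\sum_{j\geq i}n_{d,z,j}$ is non decreasing in~$z$.
\end{proposition}

The program has~$N\vert\mathcal D\vert\vert\mathcal Z\vert$ unknowns. For a given~$u$ and a given support, its coefficients are known and the data enter only through the right-hand side. Inference for systems of this form is studied by \cite{FSST}.

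\section{Bounds on the cost function}
\label{sec:cost}

We now adopt the specification of Corollary~1 of HMM on all of~$\mathcal Z$. There are two sectors, $Y$ is integrable, and the utility function satisfies
\begin{equation}\label{eq:cost}
u(y,0,z)=y,\qquad u(y,1,z)=y-C(y,z),\qquad C\geq0.
\end{equation}
The parameter of interest is the average cost~$c(z):=\E[C(Y,Z)\vert D=1,Z=z]$. In this section and its proofs, $\mu$, $Q$, $L$, $H$ and~$M$ are computed from income~$Y$ instead of~$U$, so that they do not depend on~$C$.

\subsubsection*{Average costs}

Costs can only lower the total utility of a group in STEM. This suggests relaxing a single equality in Definition~\ref{def:TM} for each~$z$. The relaxation loses nothing, because any shortfall can be attributed to costs borne by the lowest earners.

\begin{corollary}[Identified set of average costs]\label{cor:avg}
Let~$\mathcal Z$ be finite and~$\underline b=0$. Suppose that, for each~$z$, $p_1(z)>0$ and~$\mu_{1,z}$ is atomless. Let~$\mathcal X$ be the set of~$(\lambda,x)$, with~$\lambda\geq0$, that satisfy (T1)--(T3) for~$F=\mathcal Z$ and~$\ell=0$, except that the equalities~$x(S_{1,z},z)=M_{1,z}$ are dropped. The set of vectors~$(c(z))_{z\in\mathcal Z}$ generated by utility functions in~$\mathcal U(\pi)$ of the form~(\ref{eq:cost}) is the compact convex set
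\[
\left\{\left(\frac{M_{1,z}-x(S_{1,z},z)}{p_1(z)}\right)_{z\in\mathcal Z}:\;(\lambda,x)\in\mathcal X\right\}.
\]
\end{corollary}

\subsubsection*{Closed form with a binary instrument}

Let~$\mathcal Z=\{z,z'\}$ with~$z\leq z'$. Write~$g_a$ and~$f_a$ for the functions in~(\ref{eq:gf}) at zero cost, with~$\lambda$ given by~(\ref{eq:a}). Since~$Y\geq0$, we have~$L^*=L$ and~$H^*=H$. No cost of STEM can repair a violation by types who choose Sector~0 at~$z$. Hence~$a$ must lie in the compact interval
\[
I_0:=\{a\in I:\;g_a(A)\leq f_a(A)\text{ for all }A\subseteq\{00,01\}\}.
\]
When~$I_0$ is non empty, let~$\underline a$ be its smallest element and define
\[
\underline\delta:=\min_{a\in I_0}\;\max_{A\subseteq\mathcal D^2}\{g_a(A)-f_a(A)\},\qquad
r:=\max\{L_{0,z}(\underline a),\;M_{0,z}-H_{0,z'}(p_0(z)-\underline a)\}.
\]
The first is the violation that costs at~$z$ must absorb. The second is the least total utility that those who move into STEM must receive.

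\begin{corollary}[Sharp closed form bounds]\label{cor:bin}
Under the conditions of Corollary~\ref{cor:avg}, with~$\mathcal Z=\{z,z'\}$ and~$z\leq z'$, the set~$\mathcal U(\pi)$ contains a function of the form~(\ref{eq:cost}) if and only if~$I_0$ is non empty. In that case, the identified sets of~$c(z)$ and~$c(z')$ are respectively
\[
\left[\frac{\underline\delta}{p_1(z)},\;\frac{M_{1,z}}{p_1(z)}\right]\qquad\text{and}\qquad\left[0,\;\frac{M_{1,z'}-r}{p_1(z')}\right].
\]
\end{corollary}

The lower bound of HMM on~$c(z)$ retains only~$A=\varnothing$ and~$A=\mathcal D^2$ in the definition of~$\underline\delta$. Their upper bound on~$c(z')$ replaces~$r$ with~$(M_{0,z}-M_{0,z'})_+\leq r$. Moreover, the model can be rejected even when the STEM share is always positive. For instance, $I_0$ is empty if~$p_0(z)+p_0(z')>1$ and all Sector~0 incomes at~$z'$ lie strictly below those at~$z$.

\subsubsection*{Quasi-linear utility}

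When~$\underline b=-\infty$ and the STEM share is always positive, the upper bound of HMM is infinite. However, an increase in the STEM share means that some types move into STEM, and they cannot lose on average. If the cost does not depend on income, this bounds it.

\begin{corollary}[Upper bound without support restrictions]\label{cor:QL}
Let~$u\in\mathcal U(\pi)$ satisfy~(\ref{eq:cost}) with~$C(y,z)=C(z)$. For all~$z\leq z'$ in a set of probability one, if~$a:=p_1(z')-p_1(z)>0$, then
\[
C(z')\leq\frac{H_{1,z'}(a)-L_{0,z}(a)}{a}<\infty.
\]
\end{corollary}

\begin{example}[Example~\ref{ex:normal} continued]\label{ex:cost}
The HMM bounds are~$0$ and~$+\infty$ for both~$C(0)$ and~$C(1)$. Let~$\kappa:=2\varphi(0)$ and~$\tau\approx1.09$ be the means of the top half and of the top third of the standard normal distribution. Among quasi-linear utility functions of the form~(\ref{eq:cost}) in~$\mathcal U(\pi)$, the smallest value of~$C(0)$ is~$1-\kappa\approx0.20$. The largest value of~$C(1)$ is~$3+\kappa+\tau\approx4.89$, which is the bound of Corollary~\ref{cor:QL}.
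\end{example}

\section{Discussion}
\label{sec:disc}

An analyst who leaves information unspecified still knows that agents are aware of their own choice. Combined with stochastic monotonicity, this fact restricts the distribution of realized utility in each sector, beyond its overall mean. The additional restrictions can reveal a positive cost where mean monotonicity reveals none, and they can reject the model. Proposition~\ref{prop:disp} suggests that they matter most when differences between sectors are large relative to the dispersion within them.

Our results concern identification. We have not developed inference, nor examined whether the new restrictions bind in the German graduate data used by HMM. Also, while Theorem~\ref{thm:main} covers continuous instruments, we have derived sharp bounds on average costs only for instruments with finitely many values.

\appendix

\section{Stochastic monotonicity and auxiliary results}
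\label{app:aux}

A real random variable~$V$ is \emph{stochastically monotone} with respect to~$Z$ if there are a version of its conditional distribution and a Borel set of instrument values of probability one on which~$z\mapsto\PP(V>v\vert Z=z)$ is non decreasing for all~$v$.

A set~$B\subseteq\R^{d_z}$ is an \emph{upper set} if~$B+\R^{d_z}_+\subseteq B$. Assumption~\ref{ass:reg}(b) is immediate when~$Z$ is countably valued, and when~$Z$ is scalar, since upper sets are then intervals. If~$z$ is on the boundary of an upper set, then~$z+t(1,\ldots,1)$ is interior for all~$t>0$. The boundary thus meets each line in that direction at most once, and is Lebesgue null by Fubini's theorem. Hence the assumption also holds when~$Z$ has a density.

Let~$\mu$ be a measure on~$\R$ with finite mass~$p$ and finite first moment, and define~$Q$ and~$H$ from~$\mu$ as in the text. For any measure~$\mu'\leq\mu$ of mass~$a$ and any~$k\in\R$,
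\begin{equation}\label{eq:trim}
\int t\,\mu'(dt)\leq ka+\int(t-k)_+\,\mu(dt).
\end{equation}
If~$0<a<p$ and~$k=Q(p-a)$, the right-hand side equals~$H(a)$. The next lemma is a standard fact about majorization. Its proof is the greedy argument of \cite{Edmonds}.

\begin{lemma}[Splitting]\label{lem:split}
Let~$\lambda_1,\ldots,\lambda_n\geq0$ sum to~$p$, and let~$x\in\R^n$. There are non negative measures~$\mu_i$ with sum~$\mu$, masses~$\lambda_i$ and first moments~$x_i$ if and only if~$x(A)\leq H(\lambda(A))$ for all~$A\subseteq\{1,\ldots,n\}$, with equality for the whole set.
\end{lemma}

\begin{proof}
Necessity follows from~(\ref{eq:trim}) with~$\mu'=\sum_{i\in A}\mu_i$, the cases~$\lambda(A)\in\{0,p\}$ being trivial. For sufficiency, fix an ordering~$\rho$ of the indices. Starting from the top, cut~$(0,p)$ into consecutive intervals of lengths~$\lambda_i$ in that order. The images under~$Q$ of Lebesgue measure on these intervals form a splitting of~$\mu$. Its vector~$x^\rho$ of first moments satisfies~$x^\rho(A)=H(\lambda(A))$ for each initial segment~$A$ of the ordering.

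Given~$\beta\in\R^n$, choose~$\rho$ so that~$\beta_{\rho(1)}\geq\cdots\geq\beta_{\rho(n)}$, and let~$A_j:=\{\rho(1),\ldots,\rho(j)\}$. Summation by parts gives
\[
\beta\cdot(x^\rho-x)=\sum_{j<n}(\beta_{\rho(j)}-\beta_{\rho(j+1)})\big(H(\lambda(A_j))-x(A_j)\big)\geq0.
\]
Thus no hyperplane strictly separates~$x$ from the points~$x^\rho$, so~$x$ is a convex combination of them. The same combination of the splittings has the required properties.
\end{proof}

A real function~$f$ on the subsets of a finite set~$S$ is \emph{submodular} if~$f(A\cup B)+f(A\cap B)\leq f(A)+f(B)$ for all~$A,B$, and~$g$ is \emph{supermodular} if~$-g$ is submodular. For~$\lambda\geq0$, a concave function of~$\lambda(A)$ is submodular, and a convex function of~$\lambda(A)$ is supermodular.

\begin{lemma}[Separation]\label{lem:sep}
Let~$f$ be submodular and~$g$ supermodular, with~$f(\varnothing)=g(\varnothing)=0$ and~$g\leq f$. There are vectors~$x\leq x'$ in~$\R^S$ such that~$x(A)\geq g(A)$ and~$x'(A)\leq f(A)$ for all~$A$, with equality in both for~$A=S$.
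\end{lemma}

\begin{proof}
The separation theorem of \cite{Frank} states that, under these hypotheses, there is~$w\in\R^S$ with~$g(A)\leq w(A)\leq f(A)$ for all~$A$. Let~$x'$ maximize~$x'(S)$ over the compact set of vectors~$x'\geq w$ with~$x'(A)\leq f(A)$ for all~$A$. Every element of~$S$ belongs to a set where equality holds, or else its coordinate could be raised. By submodularity, such sets are closed under union, so~$x'(S)=f(S)$. The same argument applied to~$-g$ and~$-w$ gives~$x\leq w$.
\end{proof}

We also use the Arsenin--Kunugui theorem \citep[Theorem~18.18]{Kechris} in the following form. Let~$E$ be a standard Borel space and~$E'$ a Polish space. If a Borel subset of~$E\times E'$ has a non empty compact section at each point of~$E$, then it contains the graph of a Borel map from~$E$ to~$E'$.

\section{Proofs of results in the main text}

\begin{proof}[Proof of Lemma~\ref{lem:red}]
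Let~$u\in\mathcal U(\pi)$ and~$V:=\max_dV_d$. Since~$D$ is $\mathcal I$-measurable, $\E[U\vert\mathcal I]=\sum_d1\{D=d\}V_d=V$. As~$(V,D,Z)$ is $\mathcal I$-measurable, iterated expectations give~$\E[U\vert V,D,Z]=V$. For each~$d$ we have~$V\geq V_d\geq\inf_yu(y,d,Z)$, so~$V\geq\ell(Z)$. Stochastic monotonicity is Assumption~\ref{ass:SM}.

Conversely, let~$V$ satisfy~(\ref{eq:V}) and set~$\mathcal I:=\sigma(V,D,Z)$. If~$\underline b$ is finite, it belongs to~$\mathcal Y$, and we put~$\tilde Y_d:=\underline b$. Otherwise, fix a sequence~$y_n\to-\infty$ in~$\mathcal Y$, and let~$\tilde Y_d$ be its first term such that~$u(y_n,d,Z)<V$. Such a term exists by Assumption~\ref{ass:reg}(a). In both cases, $\tilde Y_d$ is $\mathcal I$-measurable and~$u(\tilde Y_d,d,Z)\leq V$. Define~$Y_d:=Y$ on~$\{D=d\}$ and~$Y_d:=\tilde Y_d$ elsewhere. Then~$\E[\,\vert u(Y_d,d,Z)\vert\,\vert\mathcal I]$ is almost surely finite, and
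\[
V_d=1\{D=d\}V+1\{D\neq d\}u(\tilde Y_d,d,Z).
\]
Hence~$V_D=\max_dV_d=V$, and Assumptions~\ref{ass:PO}--\ref{ass:SM} hold.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For each~$z$, let~$\Gamma_z$ be the set of distributions~$\gamma$ of~$(V,Y,D)$ on~$\R\times\mathcal Y\times\mathcal D$ under which~$(Y,D)\sim\pi_z$, $V\geq\ell(z)$, and~$\E[u(Y,D,z)\vert V,D]=V$. Given the first condition, the last is equivalent to
\begin{equation}\label{eq:mart}
\int\big(u(y,d,z)-v\big)\psi(v,d)\,d\gamma=0\quad\text{for all }\psi\in\Psi,
\end{equation}
where~$\Psi$ is the countable set of continuous compactly supported functions that are piecewise linear in~$v$, with finitely many rational nodes and rational values at the nodes.

\medskip
\textbf{Step 1: (i) implies (ii).} Let~$V$ be given by Lemma~\ref{lem:red}, and let~$\gamma_z$ be the conditional distribution of~$(V,Y,D)$ given~$Z=z$. Since~$\Psi$ is countable, there is a Borel set~$\mathcal Z_0$ of probability one on which~$\gamma_z\in\Gamma_z$ and the quantile function~$q_z$ of~$V$ under~$\gamma_z$ is non decreasing in~$z$.

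Fix a finite~$F\subseteq\mathcal Z_0$. Let~$\xi$ be uniform on~$(0,1)$ and~$V^z:=q_z(\xi)$. Given~$\xi$, draw~$(Y^z,D^z)$ from~$\gamma_z(\cdot\,\vert V=V^z)$, independently across~$z\in F$. Then~$(V^z,Y^z,D^z)\sim\gamma_z$, and~$U^z:=u(Y^z,D^z,z)$ satisfies
\[
\E[U^z1\{D^z=d\}\vert\xi]=V^z\,\PP(D^z=d\vert\xi).
\]
Let~$\Sigma:=(D^z)_{z\in F}$ and fix~$s\in S$. Take~$d=s(z)$, multiply both sides by~$\prod_{w\neq z}\PP(D^w=s(w)\vert\xi)$, and integrate. By conditional independence,
\[
x_s(z):=\E[U^z1\{\Sigma=s\}]=\E[V^z1\{\Sigma=s\}].
\]
Put~$\lambda_s:=\PP(\Sigma=s)$. The measures~$\PP(U^z\in\cdot\,,\Sigma=s)$, for~$s\in S_{d,z}$, split~$\mu_{d,z}$. So (T1) and (T2) hold by Lemma~\ref{lem:split}. Since~$V^z$ is non decreasing in~$z$ and at least~$\ell(z)$, the second expression for~$x_s(z)$ gives (T3).

\medskip
\textbf{Step 2: (ii) is equivalent to (iii).} Fix~$F$. Consider arrays~$(m_s(z),x_s(z))_{s\in S,z\in F}$. Let~$\mathcal K$ be the set of arrays of masses and first moments obtained by splitting each~$\mu_{d,z}$ into measures indexed by~$S_{d,z}$. It is convex because splittings can be mixed, and bounded because~$\vert x_s(z)\vert\leq\E[\,\vert U\vert\,\vert Z=z]$. It is closed by Lemma~\ref{lem:split} and continuity of~$H_{d,z}$. Let~$\mathcal N$ be the closed convex cone of arrays such that~$m_s(z)=\lambda_s\geq0$ does not depend on~$z$ and (T3) holds. By Lemma~\ref{lem:split}, $u$ is type monotone on~$F$ if and only if~$\mathcal K\cap\mathcal N\neq\varnothing$.

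Every linear functional on arrays has the form
\[
\Lambda(m,x)=\sum_{s,z}\big(\alpha_s(z)m_s(z)+\beta_s(z)x_s(z)\big).
\]
Its maximum over~$\mathcal K$ is attained by assigning each value~$t$ under~$\mu_{d,z}$ to a type in~$S_{d,z}$ that maximizes~$\alpha_s(z)+\beta_s(z)t$. The maximum is therefore the left-hand side of~(\ref{eq:MI}).

Suppose that~$(m,x)\in\mathcal K\cap\mathcal N$ and that the pairs are admissible. If~$\lambda_s=0$, then~$x_s=0$. If~$\lambda_s>0$, then~$x_s/\lambda_s$ is non decreasing and at least~$\ell$. In both cases type~$s$ contributes a non negative amount to~$\Lambda(m,x)$, which proves~(\ref{eq:MI}).

Suppose instead that~$\mathcal K\cap\mathcal N=\varnothing$. Strict separation of a compact convex set from a closed convex cone gives~$\Lambda$ with~$\max_{\mathcal K}\Lambda<0$ and~$\Lambda\geq0$ on~$\mathcal N$. For any~$s$ and any non decreasing~$v\geq\ell$, the cone contains the array with~$m_s=1$, $x_s=v$ and all other entries zero. Hence each~$(\alpha_s,\beta_s)$ is admissible, and~(\ref{eq:MI}) fails.

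\medskip
The next three steps prove that (ii) implies (i) under Assumption~\ref{ass:reg}. Call a family of distributions~$\gamma_z\in\Gamma_z$ \emph{ordered} if the distribution of~$V$ under~$\gamma_{z'}$ first order dominates its distribution under~$\gamma_z$ whenever~$z\leq z'$.

\medskip
\textbf{Step 3: an ordered family on each finite~$F\subseteq\mathcal Z_0$.} Take~$(\lambda,x)$ as in Definition~\ref{def:TM} and fix~$z\in F$. By Lemma~\ref{lem:split}, $\mu_{d,z}=\sum_{s\in S_{d,z}}\mu^s_z$, where~$\mu^s_z$ has mass~$\lambda_s$ and first moment~$x_s(z)$. Draw~$(Y,D)\sim\pi_z$. Then draw a type~$\Sigma$, equal to~$s\in S_{D,z}$ with probability~$(d\mu^s_z/d\mu_{D,z})(U)$, where~$U=u(Y,D,z)$. We have~$\PP(\Sigma=s)=\lambda_s$ and
\[
V:=\E[U\vert\Sigma]=x_\Sigma(z)/\lambda_\Sigma\geq\ell(z).
\]
Both~$V$ and~$D=\Sigma(z)$ are functions of~$\Sigma$, so~$\E[U\vert V,D]=V$. Thus the distribution~$\gamma_z$ of~$(V,Y,D)$ is in~$\Gamma_z$. Its $V$-marginal puts weight~$\lambda_s$ on~$x_s(z)/\lambda_s$ for each~$s$ with~$\lambda_s>0$. The weights do not depend on~$z$ and the locations are non decreasing in~$z$, so the family is ordered.

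\medskip
\textbf{Step 4: an ordered family on~$\mathcal Z_0$.} Each~$\Gamma_z$, $z\in\mathcal Z_0$, is non empty by Step~3. It is tight, because the distribution of~$(Y,D)$ is fixed and~$\E\vert V\vert\leq\E\vert u(Y,D,z)\vert$. It is also weakly closed. This is clear for the marginal and floor constraints. The integrand in~(\ref{eq:mart}) is continuous in~$(v,y,d)$ and bounded in absolute value by a multiple of~$1+\vert u(y,d,z)\vert$, which has a fixed integrable distribution. It is therefore uniformly integrable over~$\Gamma_z$, and~(\ref{eq:mart}) passes to weak limits.

By the theorems of Prokhorov and Tychonoff, $\prod_{z\in\mathcal Z_0}\Gamma_z$ is compact. For each pair~$z\leq z'$, the dominance requirement defines a closed subset of this product, since it can be checked on bounded continuous non decreasing functions. By Step~3, any finitely many of these subsets intersect. Hence they all do, and there is an ordered family on~$\mathcal Z_0$. Call~$\nu_z$ its $V$-marginals.

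\medskip
\textbf{Step 5: a measurable version.} For each rational~$v$, the function~$z\mapsto\nu_z((v,\infty))$ is non decreasing on~$\mathcal Z_0$. Each of its upper level sets~$B$ equals~$\mathcal Z_0\cap(B+\R^{d_z}_+)$. By Assumption~\ref{ass:reg}(b), the function is measurable for the completed distribution of~$Z$. There is thus a Borel set~$\mathcal Z_1\subseteq\mathcal Z_0$ of probability one on which these countably many functions, and hence~$z\mapsto\nu_z$, are Borel.

Consider the set of pairs~$(z,\gamma)$ such that~$z\in\mathcal Z_1$, $\gamma\in\Gamma_z$, and~$\gamma$ has $V$-marginal~$\nu_z$. It is Borel, since it is defined by countably many conditions on integrals against~$\gamma$ of jointly Borel functions. Its sections are non empty and compact by Step~4. The Arsenin--Kunugui theorem provides a Borel selection~$z\mapsto\gamma_z$. Draw~$Z$ from its marginal distribution and~$(V,Y,D)$ from~$\gamma_Z$. Then~$(Y,D,Z)\sim\pi$ and~(\ref{eq:V}) holds, so~$u\in\mathcal U(\pi)$ by Lemma~\ref{lem:red}.

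\medskip
Finally, type monotonicity on~$F$ implies type monotonicity on any~$F'\subseteq F$: add up~$\lambda_s$ and~$x_s$ over the types that agree on~$F'$. Together with Step~2, this proves the last assertion.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:disp}]
We apply Theorem~\ref{thm:main} with~$F=\mathcal Z$. Under~$\pi^\sigma$, we have~$M_{d,z}=p_d(z)m_d(z)$ and~$H_{d,z}(a)=a\,m_d(z)+\sigma h_{d,z}(a)$, where~$h_{d,z}$ is the function~$H_{d,z}$ computed from~$\varepsilon$. This function is concave, vanishes at~$0$ and~$p_d(z)$, and is not identically zero. So it is positive in between. Consequently, a solution of (T1)--(T3) for~$\sigma$ is a solution for all larger values. The set of~$\sigma$ for which a solution exists is closed, since the constraints are continuous and solutions are bounded when~$\sigma$ is. It does not contain~$0$, because~(\ref{eq:V}) would then force~$V=m_D(Z)$.

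It remains to find a solution for large~$\sigma$. Let~$\bar m(z):=\sum_dp_d(z)m_d(z)$ and set
\[
\lambda_s:=\prod_{w\in\mathcal Z}p_{s(w)}(w),\qquad x_s(z):=\lambda_s\Big(\bar m(z)+\sum_{w\in\mathcal Z}\big(m_{s(w)}(w)-\bar m(w)\big)\Big).
\]
Condition (T3) holds since~$\bar m$ is non decreasing. Under~$\lambda$, the terms of the sum are independent with mean zero, which gives (T1). For each of the finitely many non empty proper subsets~$A$ of~$S_{d,z}$, we have~$h_{d,z}(\lambda(A))>0$. Hence (T2) holds for large~$\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pair}]
Summing the floor constraints over~$S_{d,w}$ shows that~$M_{d,w}\geq p_d(w)\ell(w)$ is necessary. Assume it from now on, and fix~$\lambda$ with the required marginals. Then~$L^*_{d,w}$ is convex and~$H^*_{d,w}$ is concave. Both vanish at~$0$ and equal~$M_{d,w}$ at~$p_d(w)$.

Suppose~$x(S_{d,w},w)=M_{d,w}$. By~(\ref{eq:LH}) and passage to complements in~$S_{d,w}$, condition (T2) and the floor constraints for~$s\in S_{d,w}$ are together equivalent to~$x(A,w)\geq L^*_{d,w}(\lambda(A))$ for all~$A\subseteq S_{d,w}$. Passing to complements again, they are also equivalent to~$x(A,w)\leq H^*_{d,w}(\lambda(A))$ for all such~$A$. Use the first form at~$z$ and the second at~$z'$, and sum over sectors. Conditions (T1)--(T3) become
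\[
x_s(z)\leq x_s(z'),\qquad x(A,z)\geq g_\lambda(A),\qquad x(A,z')\leq f_\lambda(A)
\]
for all~$s\in S$ and~$A\subseteq S$, with equality in the last two for~$A=S$. Note that equality for~$S$ forces equality for each sector. These conditions imply~(\ref{eq:gf}). Conversely, $g_\lambda$ is supermodular and~$f_\lambda$ is submodular, so under~(\ref{eq:gf}) Lemma~\ref{lem:sep} provides a solution. The last assertion follows from Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:order}]
Let~$p:=2/(2K-1)$ and~$R:=K(K+1)$, and let~$Z$ be uniform. Given~$Z=j$, Sector~0 has probability~$p$, and its income is uniform on~$[-j-1/3,-j+1/3]$. Income in Sector~1 takes the values~$\pm R$, with the unique probabilities that make~$\E[Y\vert Z=j]=0$.

Suppose~$u$ is type monotone on~$\mathcal Z$. If~$\lambda_s>0$ and~$s(j)=0$, Lemma~\ref{lem:split} shows that~$x_s(j)/\lambda_s$ is within~$1/3$ of~$-j$. Since~$x_s$ is non decreasing, this can happen for at most one~$j$. Hence~$1\geq\sum_j\lambda(S_{0,j})=Kp>1$, a contradiction. So~$u\notin\mathcal U(\pi)$.

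Now fix~$k$ and let~$Z$ be uniform on the other values. Draw~$V$ independently of~$Z$, with mass~$p$ at each point~$-j$, $j\neq k$, and the remaining mass~$1/(2K-1)$ at~$2\sum_{j\neq k}j$. Then~$\E V=0$ and~$\vert V\vert\leq R$. If~$V=-Z$, set~$D=0$ and let~$Y-V$ be uniform on~$[-1/3,1/3]$. Otherwise, set~$D=1$ and draw~$Y\in\{-R,R\}$ with conditional mean~$V$. Given~$Z=j$, Sector~0 has probability~$p$ and~$Y$ has mean zero, so~$(Y,D)\sim\pi_j$. As~(\ref{eq:V}) holds, Lemma~\ref{lem:red} gives the result.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:LP}]
Let~$V$ satisfy~(\ref{eq:V}), so that~$V\in[v_1,v_N]$. Using independent randomization, move~$V$ to one of its two neighboring grid points so as to preserve its conditional mean, and leave it in place if it is on the grid. This is the splitting used in dual quantization by \cite{PW}. Call the result~$\hat V$, and let~$n_{d,z,j}:=\PP(\hat V=v_j,D=d\vert Z=z)$. For any function~$\psi$ on the grid, $\E[\psi(\hat V)\vert V,D,Z]=\hat\psi(V)$, where~$\hat\psi$ is the linear interpolant of~$\psi$. Interpolation preserves affine functions, which gives the equalities. It preserves the functions~$(\cdot-v_i)_+$, which gives the inequalities by Jensen's inequality. It preserves monotonicity, so~$\hat V$ is stochastically monotone in~$Z$. Finally, $\hat V\geq\ell(Z)$, since finite values of~$\ell$ are grid points.

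Conversely, take a solution and fix~$(d,z)$. Let~$A\subseteq\{1,\ldots,N\}$ and~$a:=\sum_{j\in A}n_{d,z,j}$. If~$0<a<p_d(z)$, then~$k:=Q_{d,z}(p_d(z)-a)$ is a grid point, so
\[
\sum_{j\in A}n_{d,z,j}v_j\leq ka+\sum_jn_{d,z,j}(v_j-k)_+\leq ka+\int(t-k)_+\,\mu_{d,z}(dt)=H_{d,z}(a).
\]
If~$a\in\{0,p_d(z)\}$, the first and last terms are equal. By Lemma~\ref{lem:split}, $\mu_{d,z}$ splits into measures with masses~$n_{d,z,j}$ and first moments~$n_{d,z,j}v_j$. Draw an index~$j$ from this splitting as in Step~3 of the proof of Theorem~\ref{thm:main}, and set~$V:=v_j$. Then~(\ref{eq:V}) holds, and Lemma~\ref{lem:red} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:avg}]
Under~(\ref{eq:cost}), $\ell(z)=\max\{0,-C(0,z)\}=0$. Write~$H^u$ and~$M^u$ for the quantities computed from~$U$. They agree with~$H$ and~$M$ in Sector~0. In Sector~1, $H^u_{1,z}\leq H_{1,z}$ and~$M^u_{1,z}=M_{1,z}-p_1(z)c(z)$. If~$u\in\mathcal U(\pi)$, the solution given by Theorem~\ref{thm:main} therefore belongs to~$\mathcal X$ and yields the stated expression for~$c$.

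Conversely, let~$(\lambda,x)\in\mathcal X$. Types with~$\lambda_s=0$ have~$x_s=0$, by (T2) and (T3). Let~$\epsilon>0$ be smaller than all positive~$\lambda_s$, and put~$y_z:=Q_{1,z}(\epsilon)$. Since~$\mu_{1,z}$ is atomless, it gives mass~$\epsilon$ to~$(-\infty,y_z)$. We can thus choose~$\theta_z\geq0$ such that
\[
C(y,z):=\theta_z(y_z-y)_+\quad\text{satisfies}\quad\int C(y,z)\,\mu_{1,z}(dy)=M_{1,z}-x(S_{1,z},z),
\]
the right-hand side being non negative by (T2). The resulting~$u$ is continuous and increasing in~$y$, and~$M^u_{1,z}=x(S_{1,z},z)$. Moreover, $H^u_{1,z}(a)=H_{1,z}(a)$ for~$a\leq p_1(z)-\epsilon$. A set~$A\subseteq S_{1,z}$ either has~$\lambda(A)\leq p_1(z)-\epsilon$, or contains all types of positive mass in~$S_{1,z}$. In both cases, $x(A,z)\leq H^u_{1,z}(\lambda(A))$. So~$u$ is type monotone on~$\mathcal Z$, and~$u\in\mathcal U(\pi)$ by Theorem~\ref{thm:main}.

Finally, $\mathcal X$ is bounded, and it is closed and convex because the~$H_{d,z}$ are continuous and concave. The set in the statement is an affine image of~$\mathcal X$.
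\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bin}]
We use Corollary~\ref{cor:avg}. Since~$Y\geq0$, the functions~$L$, $H$ and~$f_a$ are non negative and non decreasing.

\medskip
\textbf{Step 1: validity.} Let~$(\lambda,x)\in\mathcal X$ and~$a:=\lambda_{01}$. By (T2) and (T3), $x(A,z)\leq x(A,z')\leq f_a(A)$ for all~$A$. Apply (T2) to the complement of~$A$ within each sector at~$z$, and use~(\ref{eq:LH}). This gives~$x(A,z)\geq g_a(A)$ for~$A\subseteq S_{0,z}$, and~$x(A,z)\geq g_a(A)-p_1(z)c(z)$ for all~$A$. Hence~$a\in I_0$ and~$p_1(z)c(z)\geq\underline\delta$. Next, $x_{01}(z)\geq L_{0,z}(a)$ and
\[
x_{01}(z)=M_{0,z}-x_{00}(z)\geq M_{0,z}-H_{0,z'}(p_0(z)-a).
\]
Both lower bounds are non decreasing in~$a$. So~$x(S_{1,z'},z')\geq x_{01}(z)\geq r$, which is the upper bound on~$c(z')$. The other two bounds follow from~$x\geq0$ and~$C\geq0$.

\medskip
\textbf{Step 2: sharpness for~$c(z)$.} Let~$a\in I_0$ attain the minimum that defines~$\underline\delta$. Taking~$A=\varnothing$ shows that~$\underline\delta\geq0$. For any~$A$,
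\begin{equation}\label{eq:I0}
g_a(A\cap S_{0,z})\leq f_a(A\cap S_{0,z})\leq f_a(A),
\end{equation}
so~$\underline\delta\leq M_{1,z}$. Fix~$\delta\in[\underline\delta,M_{1,z}]$ and define the non negative supermodular function
\[
\tilde g(A):=g_a(A\cap S_{0,z})+\big(L_{1,z}(\lambda(A\cap S_{1,z}))-\delta\big)_+=\max\{g_a(A\cap S_{0,z}),\,g_a(A)-\delta\}.
\]
By~(\ref{eq:I0}) and the choice of~$\delta$, we have~$\tilde g\leq f_a$. Lemma~\ref{lem:sep} applied to~$\tilde g$ and~$f_a$ gives two ordered non negative vectors, which we take as~$(x_s(z))_s$ and~$(x_s(z'))_s$. As in the proof of Theorem~\ref{thm:pair}, (T1) and (T2) hold in both sectors at~$z'$ and in Sector~0 at~$z$. In Sector~1 at~$z$, the total is~$M_{1,z}-\delta$, and for~$A\subseteq S_{1,z}$,
\[
x(A,z)\leq M_{1,z}-\delta-\tilde g(S_{1,z}\setminus A)\leq M_{1,z}-L_{1,z}(p_1(z)-\lambda(A))=H_{1,z}(\lambda(A)).
\]
Thus~$(\lambda,x)\in\mathcal X$, with~$c(z)=\delta/p_1(z)$ and~$c(z')=0$.

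\medskip
\textbf{Step 3: sharpness for~$c(z')$.} Take~$a=\underline a$ and set
\begin{gather*}
x_{01}(z)=x_{01}(z')=r,\qquad x_{00}(z)=M_{0,z}-r,\qquad x_{00}(z')=H_{0,z'}(\lambda_{00}),\\
x_{10}(z')=L_{0,z'}(\lambda_{10}),\qquad x_{10}(z)=x_{11}(z)=x_{11}(z')=0.
\end{gather*}
The inequality for~$\{00\}$ in the definition of~$I_0$ gives
\[
M_{0,z}-H_{0,z'}(\lambda_{00})\leq M_{0,z}-L_{0,z}(\lambda_{00})=H_{0,z}(a).
\]
Hence~$L_{0,z}(a)\leq r\leq H_{0,z}(a)$, which yields (T2) and non negativity in Sector~0 at~$z$. The inequalities for~$\{01\}$ and~$\{00,01\}$ give~$r\leq H_{1,z'}(a)$, which yields (T2) in Sector~1 at~$z'$. The constraints in Sector~0 at~$z'$ follow from~(\ref{eq:LH}), and those in Sector~1 at~$z$ are trivial. Lastly, $x_{00}(z)\leq x_{00}(z')$ by the definition of~$r$. So~$(\lambda,x)\in\mathcal X$ attains the upper bound on~$c(z')$. Step~2 attains the lower bound, and convexity gives the values in between.
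\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:QL}]
By Theorem~\ref{thm:main}, $u$ is type monotone on~$\{z,z'\}$ for~$z,z'\in\mathcal Z_0$. We have~$\lambda_{01}=a+\lambda_{10}\geq a$ and
\[
L_{0,z}(\lambda_{01})\leq x_{01}(z)\leq x_{01}(z')\leq H_{1,z'}(\lambda_{01})-\lambda_{01}C(z').
\]
The function~$H_{1,z'}-L_{0,z}$ is concave and vanishes at zero, so its ratio to its argument is non increasing. The bound follows.
\end{proof}

\begin{proof}[Proof of the claims in Example~\ref{ex:cost}]
Let~$A:=\{10,11\}$, which has mass~$1/2$. Type monotonicity, inequality~(\ref{eq:trim}) with~$k=1$, and~$U\leq Y$ give
\[
\tfrac12(2-C(0))=x(A,0)\leq x(A,1)\leq\tfrac12+\E[(Y-1)_+\vert Z=1]=\tfrac12(1+\kappa).
\]
So~$C(0)\geq1-\kappa$. To attain this value, take~$C(1)=0$. At~$Z=0$, let~$V$ equal~$-2$ in Sector~0 and~$1+\kappa$ in Sector~1. At~$Z=1$, let~$V=1\pm\kappa$ according to the sign of~$Y-1$. Then~(\ref{eq:V}) holds.

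Corollary~\ref{cor:QL} with~$a=1/4$ gives~$C(1)\leq(1+\tau)-(-2-\kappa)$. To attain this value, take~$\lambda_{00}=\lambda_{01}=1/4$ and~$\lambda_{11}=1/2$. Assign to type~$01$ the bottom half of Sector~0 at~$Z=0$ and the top third of Sector~1 at~$Z=1$. The mean utilities at the two instrument values are then~$(-2+\kappa,\,1)$ for type~$00$, $(-2-\kappa,\,-2-\kappa)$ for type~$01$, and~$(2-C(0),\,1-\tau/2-C(1))$ for type~$11$. All three are non decreasing when~$C(0)$ is large, and Theorem~\ref{thm:main} applies.
\end{proof}

\end{document}
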